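# Optimal Augmented Testing of Discrete Distributions for Every Separable Measure of Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study closeness, identity and uniformity testing of a distribution $p$ when the tester holds an untrusted prediction $\hat p$ of $p$. Aliakbarpour, Indyk, Rubinfeld and Silwal found the optimal sample complexity when the prediction error is measured in total variation distance. They left $\ell_r$ distances, KL divergence and Hellinger distance open. We settle the question for every error measure that is a sum of convex functions of the coordinates, which covers all $f$-divergences and all $\ell_r$ norms. For every such measure, every prediction and every failure probability at most $1/10$, we determine up to universal constants the smallest distance that can be tested with $s$ samples. For the hardest prediction this gives closed-form sample complexities, with the total variation bound as one case. We also give a single closeness tester that attains all of these closed-form bounds in expectation, without knowing the error measure or the size of the error.

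## 1 Introduction

Distribution testing asks how many samples are needed to decide whether two distributions $p$ and $q$ over $[n]$ are equal or $\epsilon$-far in total variation distance. When $q$ is known (*identity testing*, or *uniformity testing* if $q$ is uniform), the worst-case answer is $\Theta(\sqrt n/\epsilon^2)$ [Pan08, VV17]. When both distributions are unknown (*closeness testing*), it is $\Theta(n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$ [CDVV14].

Aliakbarpour, Indyk, Rubinfeld and Silwal [AIRS24] showed that an untrusted prediction $\hat p$ can lower these costs. Their main theorem for closeness testing says that a prediction with total variation error $\alpha$ brings the sample complexity to
$$\Theta\left(\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt n}{\epsilon^2}\right),\tag{1}$$
for the hardest prediction and constant failure probability.

Total variation can badly understate the value of a prediction. A prediction that is wrong by a factor of two everywhere has constant error, yet it locates every heavy element. Moreover, learned predictors are usually trained under logarithmic or squared loss, so their guarantees come in KL divergence or $\ell_2$ distance. The authors of [AIRS24] pose the study of such measures as an open question. In this work we answer it with one characterization that covers all of them.

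### 1.1 Our approach and problem formulation

A prediction, an error measure and a suggested accuracy level together describe a set $K$ that is claimed to contain $p$.

**Definition 1.1 (Separable prediction set).** A set $K$ of distributions over $[n]$ is *separable around the distribution $\hat p$* if
$$K=\{p:\Phi(p)\le1\},\qquad \Phi(x)=\sum_{i=1}^n\phi_i(x_i),$$
where each $\phi_i:[0,1]\to[0,\infty]$ is convex and lower semicontinuous, and $\phi_i(\hat p_i)=0$.

Balls of any $f$-divergence, in either direction, are separable. So are weighted $\ell_r$ balls for $1\le r\le\infty$, per-element confidence intervals, and single points. The next definition is that of [AIRS24], with $K$ in place of a total variation ball and with $\delta$ rescaled by two.

**Definition 1.2 (Augmented tester).** A *$(K,\epsilon,\delta)$-augmented tester* outputs **accept**, **reject** or **inaccurate**. For all $p$ and $q$, it satisfies the following.

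- If $p\in K$, it outputs **inaccurate** with probability at most $\delta$.
- If $p=q$, it outputs **reject** with probability at most $\delta$.
- If $\|p-q\|_{\rm TV}>\epsilon$, it outputs **accept** with probability at most $\delta$.

The *critical radius* $\epsilon^*(K,s)$ is the infimum of all $\epsilon\in(0,1]$ for which such a closeness tester exists with $s$ samples from each distribution.

Write $L=\ln(1/\delta)$. Our testers treat one element separately, ignore some others, and weight the rest.

**Definition 1.3 (Weighting).** A *weighting* consists of a pivot $o\in[n]$, a set $S\subseteq I:=[n]\setminus\{o\}$, and numbers $b_i\in(0,1]$ for $i\in S$. Let $b_*=\min_{i\in S}b_i$, with $b_*=1$ if $S$ is empty. For real $s>0$, put
$$B(p)=p(I\setminus S)+\sum_{i\in S}b_i\Big(p_i+\frac1s\Big),\qquad V(p)=\sum_{i\in S}\frac{\min(p_i,1/s)^2}{b_i^2},$$
$$R(p)=B(p)+\sqrt{L\,V(p)}+\frac{L}{s\,b_*},\qquad \rho_s(K)=\inf_{\text{weightings}}\ \sup_{p\in K}R(p).$$

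Here $B$ measures the distance that can escape the weighted statistic, and $V$ is of the order of its variance when $p=q$.

### 1.2 Our results

Our main theorem shows that the best weighting is as good as any tester.

**Theorem 1.4 (Informal version of Theorem 3.1).** *For every separable $K$, we have $\epsilon^*(K,s)=\Theta(\min\{1,\rho_s(K)\})$. The constants are universal.*

A near-optimal weighting is determined by two Lagrange multipliers and one-dimensional problems, one per element (Remark 3.8). For the hardest prediction the formula has a closed form. Let
$$s_0=\frac{\sqrt{nL}+L}{\epsilon^2},\qquad \Gamma=\frac{n^2L}{\epsilon^4}.$$
Without a prediction, identity testing takes $\Theta(s_0)$ samples [DGPP18], and closeness testing takes $\Theta(s_0+\Gamma^{1/3})$ samples [DGKPP21].

**Theorem 1.5 (Informal version of Theorems 4.1 and 5.1).** *Measure the error by any $f$-divergence or $\ell_r$ norm. For $\epsilon$ below a universal constant, augmented closeness testing has sample complexity*
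$$\Theta\left(s_0+\sup_{t\ge2}\min\Big\{\frac nt,\ \frac{\sqrt{nL\,t\,\beta(t)}}{\epsilon^2}\Big\}\right).$$
*Here $\beta(t)$ is an explicit function, roughly the mass that the error budget allows on elements of probability $t/n$ when the prediction is uniform. One tester, given only $\hat p$, $\epsilon$ and $\delta$, attains all these bounds in expectation.*

| Error measure, with suggested level $\alpha$ | $M'$ |
|---|---|
| Total variation, squared Hellinger, ${\rm KL}(\hat p\Vert p)$ | $(\alpha\Gamma)^{1/3}$ |
| ${\rm KL}(p\Vert\hat p)$ | $\big(\alpha\Gamma/\ln(2+n\epsilon^4/L)\big)^{1/3}$ |
| $\sum_ip_i^r\hat p_i^{1-r}-1$ for fixed $r\in(1,2]$ (this is $\chi^2$ at $r=2$) | $(\alpha\Gamma/n^{r-1})^{1/(4-r)}$ |
| $\ell_r$ distance, $1\le r\le2$ | $(\alpha^r\Gamma)^{1/(4-r)}$ |
| $\ell_r$ distance, $2\le r\le\infty$ | $(\alpha^{r/(r-1)}\Gamma)^{1/2}$ |

*Table 1: Augmented closeness testing has sample complexity $\Theta(s_0+\min\{\Gamma^{1/3},M'\})$.*

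The first row contains (1) and gives its optimal dependence on $\delta$. It also shows that (1) holds with $\alpha$ equal to the *squared Hellinger* error, which is at most the total variation error and can be quadratically smaller. By the second row, for constant $\epsilon$ and $\delta$, a KL guarantee permits $o(n^{2/3})$ samples exactly when $\alpha=o(\log n)$. Pinsker's inequality and (1) give such a saving only when $\alpha=o(1)$.

For identity testing we do not need separability.

**Theorem 1.6 (Informal version of Theorem 6.1).** *Let $K$ be closed and convex, and let $h$ be the Bhattacharyya distance from $q$ to $K$. Augmented identity testing takes $O(\min\{s_0,1+L/h\})$ samples, and for uniform $q$ this is optimal for every $K$. For every $q$, with $o(L/h)$ samples the prediction improves the testable distance by at most a constant factor.*

For a total variation ball with $d=\|q-\hat p\|_{\rm TV}>\alpha$, we have $h\ge(d-\alpha)^2/2$. This recovers the bound $O(1/(d-\alpha)^2)$ of [AIRS24], and improves it whenever $h$ is of larger order.

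### 1.3 Related works

The closest works are the following.

- **Augmented testing [AIRS24].** This paper introduced the model and the division into a test and a search. Its appendix has a flattening bound that yields the $\chi^2$ upper bound of Table 1 at constant $\delta$, without a matching lower bound. Its search can lose a factor $\log\log(n/\epsilon)$, which Theorem 5.1 avoids.
- **Extensions of the model.** Aliakbarpour, Burudgunte, Canonne and Rubinfeld [ABCR25] add differential privacy. Aliakbarpour, Azizi and Stevens [AAS26] treat independence testing. Both measure error in total variation.

**Instance-optimal testing:** Valiant and Valiant [VV17] gave instance-wise bounds for identity testing, and [TH26] treats all confidence levels. We claim no novelty for identity testing without predictions. Setting aside the largest element and a light tail is an idea from [VV17]. Diakonikolas and Kane [DK16] and Lam-Weil, Carpentier and Sriperumbudur [LCS19] give closeness bounds, up to logarithmic factors, in terms of the unordered shape of a distribution. A prediction set also carries information about the labels.

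**Techniques:** Our statistic is a weighted version of that of Chan, Diakonikolas, Valiant and Valiant [CDVV14]. Obtaining weights and a hard prior from one extremal problem is classical in Gaussian testing [IS03]. Our hard instance uses Paninski's random signs [Pan08] and the masking of light elements by heavy ones [BFRSW00, Val11], which [AIRS24] adapted to an error budget. We bound the information one element at a time, as in [DK16, DGKPP21]. The new step is to build such an instance inside an arbitrary separable set while losing only constant factors.

### 1.4 Notation and organization

**Notation:** Throughout, $n\ge2$ and $0<\delta\le1/10$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to constant factors. We write $x_+=\max(x,0)$. Two distributions are $\epsilon$-far if their total variation distance exceeds $\epsilon$.

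**Organization:** Section 2 outlines the proofs. Section 3 proves the main theorem, and Section 4 derives the closed forms. Section 5 gives the search algorithm. Section 6 treats identity and uniformity testing. Appendix A lists the standard facts we use.

## 2 Overview of our proofs

**Upper bound for augmented closeness testing:** The tester never checks whether $p\in K$, which could be expensive. It checks only that $B(p)$ and $V(p)$ are small. The first quantity is linear in $p$ and the second is a weighted collision count, so both are easy to estimate. When both are small, a weighted chi-square statistic is reliable for every $q$.

**Lower bound for augmented closeness testing:** If no weighting is good, the minimax theorem gives a random value for each probability that defeats all weightings. We perturb the mean vector by random signs and use the random upward deviations to mask the perturbation.

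The difficulty is that independent deviations do not sum to zero, and renormalizing may leave $K$. We instead remove the surplus mass along the average downward deviation, a direction that $K$ can afford. This makes the coordinates dependent. However, the upward deviations are capped at $1/s$, so the random part of the correction is nearly invisible to $s$ samples.

**Search algorithm:** We double the sample size until the check passes, and run the test only once. The chance of passing too early decays fast enough to be summed over all rounds.

**Augmented identity testing:** As in [AIRS24], the lower bound plays the three outputs against one another. With few samples, a tester must accept the normalized geometric mean of $q$ and the nearest point of $K$. The closeness lower bound then applies at that distribution.

## 3 Augmented closeness testing

**Theorem 3.1.** *For every separable set $K$ and every integer $s\ge1$,*
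$$c\min\{1,\rho_s(K)\}\le\epsilon^*(K,s)\le C\min\{1,\rho_s(K)\}.$$
*The upper bound holds for every nonempty set $K$, even with error probabilities $\delta/2$.*

### 3.1 Upper bound for closeness testing

#### 3.1.1 The statistic for one element

Let $Z(X,Y)=((X-Y)^2-X-Y)/(X+Y)$, with $Z(0,0)=0$.

**Lemma 3.2.** *Let $X\sim{\rm Poi}(a)$ and $Y\sim{\rm Poi}(a')$ be independent, let $Z=Z(X,Y)$, and let $0\le\lambda\le c$. Then*
$$\ln\mathbb Ee^{-\lambda Z}\le C\lambda^2\min(a,1)^2-c\lambda\frac{(a-a')^2}{1+a+a'}.$$
*If $a=a'$, then also $\ln\mathbb Ee^{\lambda Z}\le C\lambda^2\min(a,1)^2$.*

*Proof.* Assume $\mu:=a+a'>0$, and put $N=X+Y$ and $\gamma=(a-a')/\mu$. We have $Z=0$ when $N\le1$. Given $N=k\ge2$, the difference $X-Y$ is a sum of $k$ independent signs with mean $\gamma$. Let $W=(X-Y-k\gamma)/\sqrt k$. Then $\mathbb EW^2=1-\gamma^2$, and $\mathbb Ee^{vW}\le e^{v^2/2}$ for all $v$ by Hoeffding's lemma. Moreover,
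$$Z=(k-1)\gamma^2+2\sqrt k\,\gamma W+(W^2-\mathbb EW^2).$$
If $\gamma=0$, Fact A.2 gives $\mathbb Ee^{\lambda Z}\le1+C\lambda^2\Pr[N\ge2]$, which proves the second claim.

For general $\gamma$ and small $\lambda$, Cauchy–Schwarz and Fact A.2 give
$$\ln\mathbb E[e^{-\lambda Z}\mid N=k]\le-\lambda(k-1)\gamma^2+4\lambda^2k\gamma^2+C\lambda^2\le-\tfrac12\lambda(k-1)\gamma^2+C\lambda^2.$$
For $0\le v\le1$ we have $\mathbb Ee^{-v(N-1)_+}\le e^{-cv\min(\mu,\mu^2)}$. Indeed, for $\mu\le4$ the left side is at most $1-(v/2)\Pr[N\ge2]$, and for $\mu>4$ it is at most $e^{v-\mu v/2}$. A second use of Cauchy–Schwarz, now over $N$, yields
$$\ln\mathbb Ee^{-\lambda Z}\le-c\lambda\gamma^2\min(\mu,\mu^2)+C\lambda^2\min(\mu,1)^2.$$
If $|\gamma|\le1/2$, then $\mu\le4a$. Otherwise, for small $\lambda$, half of the negative term absorbs the positive one. Finally, $\gamma^2\min(\mu,\mu^2)\ge(a-a')^2/(1+\mu)$. ∎

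#### 3.1.2 The algorithm

> **Algorithm 1.** The input is a weighting and numbers $s,\rho>0$ with $L/(sb_*)\le\rho$. Let $w_i=1/(sb_i)$, and let $A$ be a large universal constant.
>
> *Check.* Draw ${\rm Poi}(s)$ samples from $p$, with counts $X_i'$. Compute
> $$\hat B=\frac1s\Big(\sum_{i\in I\setminus S}X_i'+\sum_{i\in S}b_i(X_i'+1)\Big),\qquad\hat V=\sum_{i\in S}w_i^2\,\mathbf 1[X_i'\ge2].$$
> If $\hat B>8\rho$ or $L\hat V>8\rho^2$, return **inaccurate**.
>
> *Test.* Independently draw ${\rm Poi}(s)$ fresh samples from each of $p$ and $q$, with counts $X_i$ and $Y_i$. Compute
> $$T=\sum_{i\in S}w_iZ(X_i,Y_i),\qquad D=\frac1s\sum_{i\in I}(Y_i-X_i).$$
> Return **reject** if $\max(T,D)>A\rho$, and **accept** otherwise.

Call $p$ *regular* if $B(p)\le28\rho$ and $LV(p)\le112\rho^2$.

**Proposition 3.3.** *There is a universal constant $A'\ge1$ such that the following hold.*

1. *If $R(p)\le\rho$, the check fails with probability at most $4\delta^3$.*
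2. *If $p$ is not regular, the check passes with probability at most $4\delta^3$.*
3. *Let $p$ be regular. Except with probability $5\delta^3$, the test accepts if $q=p$ and rejects if $q$ is $A'\rho$-far from $p$.*

*Proof.* Note that $1/s\le\rho/L$ and $w_i\le\rho/L$. We have $\mathbb E\hat B=B(p)$ and, by Fact A.1, $V(p)/4\le\mathbb E\hat V\le V(p)$. By the same fact, except with probability $4\delta^3$,
$$|\hat B-B(p)|\le\tfrac12B(p)+6\rho,\qquad|\hat V-\mathbb E\hat V|\le\tfrac12\mathbb E\hat V+6\rho^2/L.$$
This proves items 1 and 2.

Now let $p$ be regular, and put $g=q(I)-p(I)$. Since $b_*p(I)\le B(p)$, we have $Lp(I)/s\le28\rho^2$. By Fact A.1, except with probability $4\delta^3$,
$$|D-g|\le\sqrt{6Lp(I)/s}+\sqrt{6Lq(I)/s}+6L/s\le C\rho+|g|/2.\tag{2}$$
Take $\lambda=cL/\rho$, so that Lemma 3.2 applies to each $\lambda w_i$. If $p=q$, then $\ln\mathbb Ee^{\lambda T}\le C\lambda^2V(p)\le CL$. For large $A$, Markov's inequality gives $\Pr[T>A\rho]\le\delta^3$, and (2) gives $D\le A\rho$.

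For general $q$, define
$$G=\sum_{i\in S}\frac{(p_i-q_i)_+^2}{b_i(p_i+1/s)}.$$
Lemma 3.2 gives $\ln\mathbb Ee^{-\lambda T}\le CL-c\lambda G$. Since $p_o-q_o=g$, Cauchy–Schwarz gives
$$\|p-q\|_{\rm TV}=\sum_i(p_i-q_i)_+\le\sqrt{G\,B(p)}+B(p)+g_+.$$
Thus, for any constant $A''$, a large enough $A'$ forces $G\ge A''\rho$ or $g\ge A''\rho$. Choose $A''$ large compared with $A$. In the first case Markov's inequality gives $\Pr[T\le A\rho]\le\delta^3$. In the second case (2) gives $D>A\rho$. ∎

*Proof of the upper bound in Theorem 3.1.* Put $s'=s/16$ and $\rho=32\rho_s(K)$. We may assume $\rho\le1$, since $\epsilon^*\le1$. Comparing terms shows $\rho_{s'}(K)\le16\rho_s(K)$. Hence some weighting has $R\le\rho$ on $K$ at sample size $s'$. In particular $s'\ge L$.

Run Algorithm 1 with these parameters. By Fact A.1, each of its three Poisson sample sizes exceeds $8s'$ with probability at most $2\delta^3$. If this happens, stop with an arbitrary output. The tester uses at most $s$ samples from each distribution and works at distance $A'\rho$. Each error probability is at most $15\delta^3\le\delta/2$. ∎

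### 3.2 Lower bound for closeness testing

Call a tester *weak for $(K,\epsilon)$* if it accepts with probability at least $1/4$ when $p=q\in K$, and with probability at most $\delta$ when $p$ and $q$ are $\epsilon$-far. Every augmented tester is weak, so the following proposition completes the proof of Theorem 3.1.

**Proposition 3.4.** *Let $K$ be separable. If a weak tester for $(K,\epsilon)$ uses $s$ samples from each distribution, then $\min\{1,\rho_s(K)\}\le C\epsilon$.*

We may assume $\epsilon\le1/8$. Choose $j$ with $\hat p_j\le1/2$, and let $q$ be $(1-4\epsilon)\hat p$ plus mass $4\epsilon$ on $j$. Then $q$ is $\epsilon$-far from $\hat p$, and ${\rm KL}(\hat p\Vert q)\le8\epsilon$. Applying Fact A.3 to the inputs $(\hat p,\hat p)$ and $(\hat p,q)$ gives $L/s\le8\epsilon/c_0$.

We can therefore replace $\epsilon$ by $\max(\epsilon,L/s)$ at the cost of a constant factor. From now on we assume
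$$L/s\le\epsilon\le1/8,\qquad\text{and put}\quad b_0=\frac{L}{s\epsilon}\le1.$$

#### 3.2.1 A game between weightings and priors

Let the pivot $o$ maximize $\hat p_o$. The first player chooses $a_i\in\{\perp\}\cup[b_0,1]$ for each $i\in I$. Define
$${\rm cost}(\perp,x)=x,\qquad{\rm cost}(b,x)=b\Big(x+\frac1s\Big)+\frac{L\min(x,1/s)^2}{\epsilon b^2}.$$
The second player chooses the laws of random variables $U_1,\dots,U_n\in[0,1]$ subject to
$$\sum_i\mathbb EU_i=1,\qquad\sum_i\mathbb E\phi_i(U_i)\le1.\tag{3}$$
The first player pays $\sum_{i\in I}\mathbb E\,{\rm cost}(a_i,U_i)$.

The tuples of laws satisfying (3) form a convex, weakly compact set, and so do the mixed strategies of the first player. The payoff is affine and continuous in each argument. By Fact A.4, the game has a value $\nu$ and both players have optimal strategies.

Given an optimal mixed strategy of the first player, let $S=\{i:\Pr[a_i\ne\perp]\ge1/2\}$ and $b_i=\mathbb E[a_i\mid a_i\ne\perp]$. The cost is nonnegative and convex in $b$, so this rounding at most doubles it. Every $p\in K$ is a deterministic choice in (3). Hence $B(p)+LV(p)/\epsilon\le2\nu$ on $K$, and
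$$\rho_s(K)\le2\nu+\sqrt{2\nu\epsilon}+\epsilon.$$
It remains to show that $\nu\le C\epsilon$.

Fix optimal laws for the second player, and let $x_i=\mathbb EU_i$. By Jensen's inequality, $x\in K$. Define
$$z_i=x_i+\hat p_i,\qquad\bar z_i=z_i+1/s,\qquad u_i=\mathbb E\min(U_i,1/s)^2+\min(z_i,1/s)^2,$$
$$d_i=(Lu_i\bar z_i^2/\epsilon)^{1/3},\qquad g_i=\min(z_i,d_i,\epsilon/L).$$
The next three lemmas give $\nu\le C\epsilon$, and so prove Proposition 3.4.

**Lemma 3.5.** $\nu\le4\sum_{i\in I}g_i+6b_0z(I)$.

**Lemma 3.6.** $b_0z(I)\le C\epsilon$.

**Lemma 3.7.** $\sum_{i\in I}g_i\le C\epsilon$.

*Proof of Lemma 3.5.* Fix $i\in I$ and drop the index. Playing $\perp$ costs at most $z$. Let $b=\max(d/\bar z,b_0)$. If $b\le1$, playing $b$ costs at most $b\bar z+d^3/(b\bar z)^2\le2b\bar z$. If $b>1$, then $z\le b\bar z$. In both cases the best response costs at most
$$F:=\min\{z,\ 2\max(d,b_0\bar z)\}.$$

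Suppose $z\ge1/s$, so that $\bar z\le2z$. If $d\le\epsilon/L$, then $F\le2g+4b_0z$. If $d>\epsilon/L$, then $u\le2/s^2$ gives $d^2\le d^3L/\epsilon\le8b_0^2z^2$, so $F\le6b_0z$.

Suppose instead $z<1/s$, so that $z<\epsilon/L$. Then $d^3\ge z^2b_0/s$, which implies $d\ge\min(z,b_0/s)$. Hence $F\le4\min(z,d)=4g$. Summing over $I$ proves the lemma. ∎

*Proof of Lemma 3.6.* Suppose $b_0z(I)>C_1\epsilon$ with $C_1\ge64$, and let $p=z/2\in K$. We have $1-p_o=z(I)/2$. For $i\ne o$ we have $\hat p_i\le1/2$, so $p_i\le3/4$. Thus $1-\max_ip_i\ge z(I)/8$. A greedy partition of $[n]$ now gives two parts, each of mass at least $\mu:=z(I)/16\ge4\epsilon$.

Form $q$ by moving mass $2\epsilon$ from one part to the other, proportionally within each part. Then $q$ is $\epsilon$-far from $p$, and
$$s\,{\rm KL}(p\Vert q)\le s\sum_i\frac{(p_i-q_i)^2}{q_i}\le\frac{12s\epsilon^2}{\mu}\le\frac{192L}{C_1}.$$
For large $C_1$ this contradicts Fact A.3 on the inputs $(p,p)$ and $(p,q)$. ∎

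#### 3.2.2 The hard instance

*Proof of Lemma 3.7.* Suppose $\sum_{i\in I}g_i>C_2\epsilon$ for a large constant $C_2$.

**Setting up parameters:** Let $\tau=1/500$ and $\eta=200\epsilon/\sum_{i\in I}g_i\le1/8$. Put $\Delta_i=\eta g_i$ for $i\in I$, and $\Delta_o=0$. Thus $\sum_i\Delta_i=200\epsilon$.

For nonnegative vectors $v,v'$, let $\mathcal E(v,v')$ be the law of independent counts $X_i\sim{\rm Poi}(10sv_i)$ and $Y_i\sim{\rm Poi}(10sv_i')$. We run the weak tester on such counts as follows. If either total is below $s$, we reject. Otherwise we order each sample randomly and pass on its first $s$ elements. These are independent samples from the normalizations of $v$ and $v'$. By Fact A.1, $\Pr[{\rm Poi}(10s)<s]\le e^{-4}$. So for $v\in K$, the acceptance probability under $\mathcal E(v,v)$ is at least $0.24$.

**Constructing the distributions:** Draw the variables $U_i$, fair bits $\theta_i\in\{0,1\}$, and fair signs $\sigma_i$, all independently. Define
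$$\xi_i=\theta_i\big(\min(U_i,1/s)-\hat p_i\big)_+,\qquad w_i=\mathbb E(\hat p_i-U_i)_+,\qquad\lambda=\frac{\|\xi\|_1}{\|w\|_1}.$$
By (3), $\|w\|_1=\sum_i\mathbb E(U_i-\hat p_i)_+\ge\mathbb E\|\xi\|_1$, so $\mathbb E\lambda\le1$. If $w=0$, then $\xi=0$ and we set $\lambda=0$.

Let $y=z/2-\tau(\mathbb E\lambda)w$. Since $w_i\le\hat p_i$, we have $z_i/4\le y_i\le z_i/2$, and hence $\Delta_i\le y_i/2$. Put
$$v=y+\tau\xi,\qquad v_i^{\pm}=v_i\pm(1-\theta_i)\sigma_i\Delta_i.$$
Let $\mathbf Q$ be the mixture of $\mathcal E(v,v)$, and let $\mathbf P$ be the mixture of $\mathcal E(v^+,v^-)$. Both are products over the elements $i$.

**The tester accepts under $\mathbf Q$:** The corrected vector $\tilde v=z/2+\tau(\xi-\lambda w)$ sums to one. It can be written as
$$\tilde v=\tfrac12x+\tau(\hat p+\xi)+\tau\lambda(\hat p-w)+(\tfrac12-\tau-\tau\lambda)\hat p.\tag{4}$$
Each $\phi_i$ is nondecreasing as its argument moves away from $\hat p_i$. Hence (3) gives $\mathbb E\Phi(\hat p+\xi)\le1$. Since $\hat p_i-w_i=\mathbb E\min(U_i,\hat p_i)$, Jensen's inequality also gives $\Phi(\hat p-w)\le1$.

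By Markov's inequality, $\Phi(\hat p+\xi)+\lambda\le1/(4\tau)$ with probability at least $1-8\tau$. On this event (4) is a convex combination of points of $[0,1]^n$, and $\Phi(\tilde v)\le1/2+1/4$. Thus $\tilde v\in K$.

We next compare $\tilde v$ with $v$. On the same event, $v_i\ge w_i/4$ and Fact A.3 give
$${\rm KL}\big(\mathcal E(\tilde v,\tilde v)\Vert\mathcal E(v,v)\big)\le20s\sum_i\frac{(\tilde v_i-v_i)^2}{v_i}\le80s\tau^2(\lambda-\mathbb E\lambda)^2\|w\|_1.$$
The $\xi_i$ are independent and lie in $[0,1/s]$, so ${\rm Var}\|\xi\|_1\le\|w\|_1/s$. The right side therefore has expectation at most $80\tau^2$. By the inequalities of Pinsker and Jensen,
$$\mathbf Q[\text{accept}]\ge0.24(1-8\tau)-\sqrt{40}\,\tau\ge1/5.\tag{5}$$

**The tester rarely accepts under $\mathbf P$:** Let $W_\pm$ be the sum of the $\Delta_i$ with $\theta_i=0$ and $\sigma_i=\pm1$. Each of these sums has mean $50\epsilon$ and terms at most $\epsilon/L$. By Fact A.1, both exceed $25\epsilon$ except with probability $2\delta^6$.

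Also $\mathbb Ee^{s\|\xi\|_1}\le e^{2s}$ and $s\ge L$. So $\tau\|\xi\|_1\le1$ except with probability $e^{-498s}\le\delta^6$. In that case $\|v^\pm\|_1\le\frac32\|v\|_1\le3$.

Assume all these events hold. If $\|v^+\|_1\le\|v^-\|_1$, each element counted in $W_+$ satisfies
$$\frac{v_i^+}{\|v^+\|_1}-\frac{v_i^-}{\|v^-\|_1}\ge\frac{2\Delta_i}3.$$
Otherwise the symmetric inequality holds for the elements counted in $W_-$. Either way, the two normalized vectors are $\epsilon$-far. Hence
$$\mathbf P[\text{accept}]\le\delta+3\delta^6\le3\delta/2.\tag{6}$$

**Proof of indistinguishability:** Fix $i$ with $\Delta_i>0$, and drop the index. Conditioning on $\theta$ writes the two laws of $(X,Y)$ as $Q=(Q_0+Q_1)/2$ and $P=(P_0+Q_1)/2$. We claim that
$${\rm KL}(Q\Vert P)\le\frac{C\Delta^4}{\bar z^2u}.\tag{7}$$

Put $\gamma=\Delta/y\le1/2$, $\omega={\rm artanh}\,\gamma\le2\gamma$, $\mu=20sy$, and $N=X+Y$. Under $Q_0$ we have $N\sim{\rm Poi}(\mu)$. Under both $Q_0$ and $Q_1$, given $N=k$, the difference $X-Y$ is a sum of $k$ fair signs. The likelihood ratio of $P_0$ to $Q_0$ is
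$$\Lambda=\frac12\sum_{\sigma=\pm1}(1+\sigma\gamma)^X(1-\sigma\gamma)^Y=\frac{\cosh(\omega(X-Y))}{(\cosh\omega)^N}.$$

*Case 1: $z\ge1/s$.* We use $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$. A sum of $k$ fair signs has second moment $k$ and fourth moment at most $3k^2$. Therefore $\mathbb E_{Q_0}[-\ln\Lambda\mid N=k]\le\omega^4k^2/4$. Here $\mu\ge5$, so $\mathbb E_{Q_0}N^2\le2\mu^2$. By convexity of KL,
$${\rm KL}(Q\Vert P)\le\tfrac12{\rm KL}(Q_0\Vert P_0)\le C\gamma^4\mu^2\le Cs^2\Delta^4/y^2.$$
This gives (7), because $\bar z\le8y$ and $u\le2/s^2$.

*Case 2: $z<1/s$.* Under $Q_1$, the count $N$ is Poisson with the random mean
$$\mu'=20s\big(y+\tau(\min(U,1/s)-\hat p)_+\big)\in[\mu,11].$$
Since $y\ge z/4\ge\tau\hat p$, we have $\mu'\ge20s\max\{z/4,\tau\min(U,1/s)\}$. Hence $\mathbb E\mu'^2\ge cs^2u$, and for $k\ge2$,
$$Q_1[N=k]\ge c\,s^2u\,\mu^{k-2}/k!.$$
Next,
$$\mathbb E_{Q_0}[(\Lambda-1)^2\mid N=k]=\frac{(1+\gamma^2)^k+(1-\gamma^2)^k}2-1.$$
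This is zero for $k\le1$ and at most $2^k\gamma^4$ for $k\ge2$. Using $P-Q=(\Lambda-1)Q_0/2$, $P\ge Q_1/2$, and $\mu\le11$, we get
$${\rm KL}(Q\Vert P)\le\sum\frac{(P-Q)^2}P\le\sum_{k\ge2}\frac{Q_0[N=k]^2\,2^k\gamma^4}{Q_1[N=k]}\le\frac{C\gamma^4\mu^4}{s^2u}\sum_{k\ge2}\frac{2^k\mu^{k-2}}{k!}\le\frac{Cs^2\Delta^4}u.$$
This gives (7), because $\bar z\le2/s$.

**Deriving a contradiction:** Elements with $\Delta_i=0$ contribute no divergence. Summing (7) over the others and using $\Delta_i\le\eta d_i$ gives
$${\rm KL}(\mathbf Q\Vert\mathbf P)\le\frac{CL}\epsilon\sum_i\frac{\Delta_i^4}{d_i^3}\le200\,C\eta^3L.$$
Since $\eta<200/C_2$, for large $C_2$ this contradicts (5), (6) and Fact A.3. ∎

**Remark 3.8 (Finding the weights).** Only the two constraints in (3) link the elements. Apply Lagrange duality to the rounded strategy; there is no duality gap, by compactness. This gives multipliers $\kappa>0$ and $\kappa'\in\mathbb R$ with dual value at most $2\nu+\epsilon$. Choosing each $a_i$ separately to minimize
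$$\max_{x\in[0,1]}\big[{\rm cost}(a_i,x)-\kappa\phi_i(x)-\kappa'x\big]$$
can only lower that value. So a weighting that is optimal up to constants can be found by searching over $\epsilon,\kappa,\kappa'$ and treating each element separately.

## 4 Closeness testing for divergences and norms

Fix $\alpha>0$. We consider two kinds of balls $K$ around $\hat p$. Each has a nonincreasing *profile* $\beta:[2,\infty)\to[0,1]$.

**Divergence balls:** Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Nonnegativity is the usual normalization, obtained by subtracting a tangent line at $1$. Let $K=\{p:\sum_i\hat p_if(p_i/\hat p_i)\le\alpha\}$, where a term with $\hat p_i=0$ means $p_i\lim_{t\to\infty}f(t)/t$. Define
$$\beta_0=\max\{u\in[0,1]:f(1-u)\le\alpha\},\qquad\beta(t)=\min\{\beta_0,\ \alpha t/f(t)\}.$$
The profile is nonincreasing because $f(t)/t$ is nondecreasing for $t\ge1$.

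**Norm balls:** Let $K=\{p:\|p-\hat p\|_r\le\alpha\}$. For $1\le r<\infty$, define $\beta(t)=\min\{1,\alpha^r(n/t)^{r-1}\}$. For $r=\infty$, define $\beta(t)=\mathbf 1[t\le\alpha n]$.

In both cases, put
$$M=\sup_{t\ge2}\min\Big\{\frac nt,\ \frac{\sqrt{nL\,t\,\beta(t)}}{\epsilon^2}\Big\}.$$
We write $s_0(\epsilon)$ and $M(\epsilon)$ when the distance parameter varies. Scaling $\epsilon$ by a constant changes each by at most a constant factor.

**Theorem 4.1.** *For each of these balls and every $\hat p$, there is a $(K,\epsilon,\delta)$-augmented closeness tester with $O(s_0+M)$ samples. If $\hat p$ is uniform and $\epsilon\le\epsilon_0$, every such tester needs $\Omega(s_0+M)$ samples. Here $\epsilon_0>0$ and the implied constants are universal.*

### 4.1 Upper bound

Let $m_i=\hat p_i+1/n$ and $\epsilon'\in(0,1]$. We use any pivot and the weighting
$$S=I,\qquad b_i=\epsilon'\min(1,sm_i).\tag{8}$$
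The upper bound follows from Theorem 3.1 and the next lemma, with $\epsilon'=c\epsilon$.

**Lemma 4.2.** *Let $s\ge s_0(\epsilon')$. Then $L/(sb_*)\le\epsilon'$, and $B(p)\le3\epsilon'$ for every $p$. If also $p\in K$ and $s>M(\epsilon')$, then $R(p)\le8\epsilon'$.*

*Proof.* The first two claims follow from $b_*\ge\epsilon'\min(1,s/n)$ and $\sum_im_i=2$. For the last claim, write
$$V(p)=\frac1{s^2\epsilon'^2}\sum_{i\in I}\psi_i^2,\qquad\psi_i=\frac{\min(1,sp_i)}{\min(1,sm_i)}.\tag{9}$$
Let $e_i=p_i-\hat p_i$, $t_i=e_i/m_i$, and $H=\{i:t_i\ge2\}$. We first show that
$$\sum_{i\in H}\frac{e_i}{\beta(t_i)}\le2.\tag{10}$$

For a norm ball, we have $\sum_He_i\le1$, and $t_i/n\le e_i$ on $H$. For finite $r$ this gives $\sum_He_i(t_i/n)^{r-1}\le\alpha^r$. For $r=\infty$ it gives $t_i\le\alpha n$. Both imply (10).

For a divergence ball, $p_i/\hat p_i\ge t_i$ gives $\sum_He_if(t_i)/t_i\le\alpha$. Let $d=\|p-\hat p\|_{\rm TV}$, which we may assume is positive, and let $J=\{i:p_i<\hat p_i\}$. By convexity,
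$$\alpha\ge\hat p(J)f\big(1-d/\hat p(J)\big)\ge f(1-d).$$
Hence $\sum_He_i\le d\le\beta_0$, and (10) follows.

Now $\psi_i\le\max\{1,\min(t_i+1,n/s)\}$. So $\psi_i\le3$ unless $i\in H$ and $n/s\ge2$. For such $i$, let $t_i'=\min(t_i,n/s)\ge2$. Then $\psi_i^2\le\frac94t_i'^2\le\frac94ne_it_i'$.

Since $n/t_i'\ge s>M(\epsilon')$, the definition of $M$ gives $nt_i'\beta(t_i')\le s^2\epsilon'^4/L$. Also $\beta(t_i)\le\beta(t_i')$. Combining these bounds with (10),
$$\sum_i\psi_i^2\le9n+\frac92\cdot\frac{s^2\epsilon'^4}L\le\frac{14s^2\epsilon'^4}L.$$
Thus $\sqrt{LV(p)}\le4\epsilon'$, and $R(p)\le8\epsilon'$. ∎

### 4.2 Lower bound

Let $\hat p$ be uniform, and suppose $s$ samples suffice. By Theorem 3.1, for small $\epsilon_0$ some weighting satisfies $R\le\rho$ on $K$, where $\rho=C\epsilon\le1/8$.

**The term $s_0$:** From $B(\hat p)\le\rho$ we get $|S|\ge n-1-n/8\ge3n/8$. Put $\bar b=4\rho\min(1,s/n)$. Each element with $b_i>\bar b$ adds more than $4\rho/n$ to $B(\hat p)$. Hence $J=\{i\in S:b_i\le\bar b\}$ has at least $n/8$ elements. It follows that
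$$\rho\ge\frac L{s\bar b}\ge\frac L{4\rho s},\qquad\rho^2\ge LV(\hat p)\ge\frac{nL}{128\rho^2s^2}.$$
Thus $s\ge cs_0$. This step uses only that $K$ contains the uniform distribution.

**The term $M$:** Fix $t\ge2$. We show that $s$ is at least a constant times the corresponding minimum in $M$. This is clear if $s>n/t$, so assume $s\le n/t$. Let $k=\lfloor n\beta(t)/(8t)\rfloor\le n/16$.

If $k=0$, then $\beta(t)<8t/n$. The minimum is at most the geometric mean of its two arguments, which is at most $C\sqrt n\,L^{1/4}/\epsilon\le Cs_0$.

If $k\ge1$, let $p$ give mass $t/n$ to $k$ elements of $J$, and spread the remaining mass evenly over the other elements of $[n]$. Those elements lose at most a $\beta(t)/4$ fraction of their mass. We check that $p\in K$.

- The divergence is at most $kf(t)/n+f(1-\beta_0/4)\le\alpha/8+\alpha/4$.
- For finite $r$, the raised elements add at most $k(t/n)^r\le\alpha^r/8$ to $\|p-\hat p\|_r^r$. The lowered elements add no more than the raised ones, since they share the same total change among more elements.
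- For $r=\infty$, every change is at most $t/n\le\alpha$.

Since $t/n\le1/s$, we conclude that
$$\rho^2\ge LV(p)\ge\frac{Lk(t/n)^2}{\bar b^2}\ge\frac{nL\,t\,\beta(t)}{256\rho^2s^2}.$$
This completes the proof of Theorem 4.1. ∎

### 4.3 The entries of Table 1

The divergences in the table have the generators
$$\tfrac12|t-1|,\quad\tfrac12(\sqrt t-1)^2,\quad t-1-\ln t,\quad t\ln t-t+1,\quad t^r-1-r(t-1).$$
Each satisfies $f(1-u)\le u$ for $0\le u\le1/2$, so $\beta_0\ge\min(1/2,\alpha)$. Hence the profiles in the first three rows are of order $\min(1,\alpha)$, $\min(1,\alpha/\ln t)$ and $\min(1,\alpha t^{1-r})$. Only in the third row do the constants depend on $r$.

With $\omega=n/t$, the quantity maximized in $M$ is $\min\{\omega,\sqrt{\Gamma\beta/\omega}\}$. Values $\omega>n/2$ would contribute only $O(s_0)$, so we may allow all $\omega>0$.

- In rows 1, 3 and 4, the second argument is nonincreasing in $\omega$. The supremum is attained where $\omega^3=\Gamma\beta$, which gives the stated entries.
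- In row 5, $\beta/\omega$ is largest at $\omega_0=\alpha^{-r/(r-1)}$, and $\beta=1$ for $\omega\ge\omega_0$. The supremum is $\min\{\Gamma^{1/3},\sqrt{\Gamma/\omega_0}\}$.

For row 2, let $N=n\epsilon^4/L$. If $N\le16$, then $M\le\Gamma^{1/3}=O(s_0)$. Otherwise we maximize $n\min\{1/t,\sqrt{t\beta(t)/N}\}$. Values $t\ge\sqrt N$ contribute at most $s_0$. For $t\le N^{1/4}$ the minimum is its second argument, which is increasing in $t$ up to a constant factor. So only $t\in[N^{1/4},N^{1/2}]$ matters, and the same is true for any constant profile. On this range $\beta(t)\asymp\min(1,\alpha/\ln N)$, so the calculation for row 1 applies.

## 5 Searching without knowing the error measure

The weighting (8) does not depend on the ball. We can therefore search over the sample size alone.

> **Algorithm 2.** The input is $\hat p,\epsilon,\delta$. Put $\epsilon'=\epsilon/(8A')$ and $\rho=8\epsilon'$. For $j=0,1,2,\dots$, run Algorithm 1 on fresh samples, with $s=2^js_0(\epsilon')$ and the weighting (8). Return the first answer that is not **inaccurate**.

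**Theorem 5.1.** *With probability at least $1-\delta$, Algorithm 2 accepts if $p=q$ and rejects if $p$ and $q$ are $\epsilon$-far. For every ball of Section 4 that contains $p$, its expected number of samples is $O(s_0+M)$.*

*Proof.* Fix a ball containing $p$. One exists, since a total variation ball of radius one contains every distribution. Once $s>M(\epsilon')$, Lemma 4.2 and Proposition 3.3 show that each check fails with probability at most $4\delta^3<1/4$, independently. The cost only doubles in each round. So the algorithm stops almost surely, and its expected cost is $O(s_0+M)$.

For correctness, we bound the probability of stopping in a round in which $p$ is not regular. By Lemma 4.2, such a round has $LV(p)>112\rho^2$. In (9), the elements with $p_i<m_i$ have $\psi_i\le1$, so together they add at most $\rho^2$ to $LV(p)$. For the other elements, $\psi_i$ is nonincreasing in $s$. Their contribution to $V(p)$ therefore shrinks by a factor of at least four in each round.

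Consequently, if $p$ is irregular in some round, there is a last such round. In the round $k\ge0$ steps before it, we have $LV(p)\ge111\cdot4^k\rho^2$, and so $L\,\mathbb E\hat V\ge27\cdot4^k\rho^2$. The terms of $\hat V$ are at most $\rho^2/L^2$. By Fact A.1, that check passes with probability at most $\exp(-6\cdot4^kL)$. These probabilities sum to at most $2\delta^6$.

The test is run once, on samples independent of all the checks. By Proposition 3.3, the total error probability is at most $2\delta^6+5\delta^3\le\delta$. ∎

## 6 Identity and uniformity testing

Now $q$ is known, and $K$ is any nonempty closed convex set of distributions. Define
$$h=\min_{p\in K}\Big(-\ln\sum_i\sqrt{p_iq_i}\Big)\in[0,\infty].$$
Let $\epsilon^*_{\rm id}$ be the critical radius of augmented identity testing with $s\ge1$ samples, and let $c_0$ be the constant of Fact A.3.

**Theorem 6.1.** *We always have $\epsilon^*_{\rm id}\le C\min\{1,\rho_s(\{q\})\}$, by a tester that ignores $K$. In addition:*

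1. *If $sh\ge L$, then $\epsilon^*_{\rm id}=0$.*
2. *If $sh<c_0L/2$, then $\epsilon^*_{\rm id}\ge c\min\{1,\rho_s(\{q\})\}$.*

*In particular, $O(\min\{s_0,1+L/h\})$ samples suffice. This many are necessary when $q$ is uniform and $\epsilon$ is below a universal constant.*

### 6.1 Upper bound for identity testing

Run the closeness tester of Theorem 3.1 for the set $\{q\}$, simulating the samples from $q$, and replace **inaccurate** by **reject**. This proves the first claim. By Lemma 4.2 with $\hat p=q$ and an $\ell_\infty$ ball of radius $1/n$, for which $M=0$, this tester needs only $O(s_0)$ samples.

If $sh\ge L$, Fact A.5 gives a test between $q$ and $K$ with both errors at most $\delta$. Return **reject** when it selects $K$, and **inaccurate** when it selects $q$. This tester never accepts, so it is valid for every $\epsilon>0$.

### 6.2 Lower bound for identity testing

Let $sh<c_0L/2$, and take a $(K,\epsilon,\delta)$-augmented tester with $s$ samples. Let $p^*\in K$ attain $h$, and define the distribution $\bar p_i=e^h\sqrt{p_i^*q_i}$. Then
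$${\rm KL}(\bar p\Vert q)+{\rm KL}(\bar p\Vert p^*)=2h.$$
The tester rejects $q$ with probability at most $\delta$, and it returns **inaccurate** on $p^*$ with probability at most $\delta$. By Fact A.3, each of these outputs has probability below $1/5$ on $\bar p$. So the tester accepts $\bar p$ with probability at least $3/5$.

Given two unknown distributions, run the tester on each and accept only if both runs accept. If the two are $2\epsilon$-far, one of them is $\epsilon$-far from $q$. This is therefore a weak tester for $(\{\bar p\},2\epsilon)$, and Proposition 3.4 gives $\min\{1,\rho_s(\{\bar p\})\}\le C\epsilon$.

It remains to pass from $\bar p$ to $q$. Let $e_i=2(\sqrt{q_i}-\sqrt{\bar p_i})^2$. Then $q_i\le2\bar p_i+e_i$, and $\sum_ie_i\le4h\le L/s$ by Fact A.3. Also $\min(q_i,1/s)^2\le8\min(\bar p_i,1/s)^2+2e_i/s$. Hence every weighting satisfies
$$B(q)\le2B(\bar p)+\frac Ls,\qquad LV(q)\le8LV(\bar p)+2\Big(\frac L{sb_*}\Big)^2.$$
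Thus $R(q)\le CR(\bar p)$, which proves item 2.

For uniform $q$ and small $\epsilon$, the first step of Section 4.2 turns $\rho_s(\{q\})\le C\epsilon$ into $s\ge cs_0$. So every tester has $s\ge cs_0$ or $s\ge c_0L/(2h)$. ∎

## A Background and existing results

**Fact A.1 (Bernstein and Chernoff bounds; see [BLM13]).** Let $U$ be a sum of independent terms, and let $\mu=\mathbb EU$. Suppose each term either lies in $[0,a]$ or is a Poisson variable times a constant in $[0,a]$. For $\ell>0$ and $0\le\eta\le1$,
$$\Pr\big[|U-\mu|>\sqrt{2a\mu\ell}+a\ell\big]\le2e^{-\ell},\qquad\Pr[U\le(1-\eta)\mu]\le e^{-\eta^2\mu/(2a)}.$$
In particular, $|U-\mu|\le\mu/2+6aL$ except with probability $2\delta^3$. We also use the elementary bound
$$\tfrac14\min(\mu,1)^2\le\Pr[{\rm Poi}(\mu)\ge2]\le\min(\mu,1)^2.$$

**Fact A.2 ([Ver18, Section 2.7]).** If $\mathbb Ee^{vW}\le e^{v^2/2}$ for all real $v$, then $\mathbb Ee^{v(W^2-\mathbb EW^2)}\le e^{Cv^2}$ for $|v|\le c$.

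**Fact A.3 (KL divergence).** For distributions $P$ and $Q$,
$$\max\Big\{2\|P-Q\|_{\rm TV}^2,\ \sum(\sqrt P-\sqrt Q)^2\Big\}\le{\rm KL}(Q\Vert P)\le\sum\frac{(P-Q)^2}P.$$
Also ${\rm KL}({\rm Poi}(a)\Vert{\rm Poi}(b))\le(a-b)^2/b$. Finally, there is a universal $c_0\in(0,1/2]$ such that ${\rm KL}(Q\Vert P)\ge c_0L$ whenever some event $E$ has $Q(E)\ge1/5$ and $P(E)\le3\delta/2$.

The last claim follows from data processing. The ratio ${\rm KL}({\rm Ber}(1/5)\Vert{\rm Ber}(3\delta/2))/L$ is positive and continuous on $(0,1/10]$, and it tends to $1/5$ as $\delta\to0$.

**Fact A.4 (Minimax theorem [Sio58]).** Let $\mathcal X$ and $\mathcal Y$ be nonempty compact convex subsets of topological vector spaces. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is affine and continuous in each argument, then $\min_x\max_yF(x,y)=\max_y\min_xF(x,y)$.

**Fact A.5 (Le Cam and Birgé; see [LeC86, Chapter 16]).** Let $K$ be a convex set of distributions with $\sum_i\sqrt{p_iq_i}\le e^{-h}$ for all $p\in K$. There is a test between $q$ and $K$ on $s$ independent samples whose error probability is at most $e^{-sh}$ under $q$ and under every $p\in K$.
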